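# Optimal Gradient Prediction Adaptivity in Two-Point Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit convex optimization (BCO) with two-point feedback, the learner sees two values of each loss function. Suppose it also holds gradient predictions $m_t$, with errors $e_t=\|\nabla f_t(x_t)-m_t\|$ and $S_T=\sum_{t\le T}e_t^2$. For smooth losses in dimension $d$, Wang, Barik and Tan proved a regret bound of $O(\sqrt{d\,\mathbb E[S_T]})$, a factor $\sqrt d$ above their lower bound. We improve the upper bound and determine the minimax regret for every sequence of error sizes. The optimal rate is
$$K_d(e)=\min_{e=e'+e''}\big\{\|e'\|_1+\sqrt d\,\|e''\|_2\big\}.$$
It never exceeds $\sqrt{dS_T}$ and can be smaller by a factor of $\sqrt d$. Our algorithm, TP-MC-Opt, attains this rate in expectation up to a universal constant and an arbitrarily small additive term. It needs neither smoothness nor knowledge of the errors or the horizon. The same algorithm has high-probability and dynamic regret guarantees, in which $d$ becomes $d(1+P_T/D)+\ln(1/\rho)$. Here $P_T$ is the unknown path length, $D$ is the diameter, and $\rho$ is the failure probability. We prove matching lower bounds on the Euclidean ball.

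## I. Introduction

In online convex optimization, a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$ and pays a convex loss $f_t(x_t)$. Under two-point bandit feedback, it observes $f_t$ only at $x_t$ and at one auxiliary point [2]. For $L$-Lipschitz losses, the worst-case regret is then of order $DL\sqrt{dT}$ [3], [4].

Predictions can reduce this cost. When gradients are observed, optimistic methods have regret $O(D\sqrt{S_T})$ [5], [6]. Wang, Barik and Tan [1] carried this idea to two-point feedback by estimating the residual $\nabla f_t(x_t)-m_t$. Their main theorem gives expected regret $O(D\sqrt{d\bar S_T})$, where $\bar S_T=\mathbb E[S_T]$. It requires smooth losses, which they argue are necessary. It also requires $\bar S_T$ and $T$ in advance, unless one accepts logarithmic factors. Their lower bound is $\Omega(D\sqrt{\bar S_T})$, and they leave the factor $\sqrt d$ open.

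This leads to our question: *what is the true price of prediction errors under two-point feedback?*

The answer depends on more than $S_T$. If a predictor fails once and is otherwise exact, following it costs $O(DL)$ in any dimension. If the same $S_T$ is spread over many rounds, the errors can hide a drift whose direction takes many observations to learn. We therefore study the whole *error profile* $e_{1:T}=(e_1,\dots,e_T)$ through
$$K_k(e_{1:T})=\max\Big\{\sum_{t=1}^T\theta_t|e_t|:\ \theta\in[0,1]^T,\ \sum_{t=1}^T\theta_t^2\le k\Big\},\qquad k\ge0. \tag{1}$$
This is the dual form of the $\ell_1$–$\ell_2$ interpolation functional in the abstract. It satisfies $\sqrt{S_T}\le K_d(e_{1:T})\le\sqrt{dS_T}$, so it lies between the two bounds of [1].

### A. Main Contributions

**Table I.** Expected regret, omitting additive terms. Here $k=d(1+P_T/D)$. Our lower bounds hold for every prescribed profile of error bounds.

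| Measure | Algorithm | No smoothness | No knowledge of $\bar S_T,T,P_T$ | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Static | TP-VR-Opt [1] | ✗ | ✗ | $O(D\sqrt{d\bar S_T})$ | $\Omega(D\sqrt{\bar S_T})$ |
| Static | TP-VR-Opt+ [1] | ✗ | ✓ | $\widetilde O(D\sqrt{d\bar S_T})$ | $\Omega(D\sqrt{\bar S_T})$ |
| Static | **TP-MC-Opt** | ✓ | ✓ | $O(D\,\mathbb E[K_d])$ | $\Omega(DK_d)$ |
| Dynamic | TP-VR-Opt++ [1] | ✗ | ✓ | $\widetilde O(D\sqrt{k\bar S_T})$ | – |
| Dynamic | **TP-MC-Opt** | ✓ | ✓ | $O(D\,\mathbb E[K_k])$ | $\Omega(DK_k)$ |

- **Removing Smoothness.** We randomize the played point at a scale much larger than the distance between the two queries. The feedback then reveals a directional derivative at the played point, up to negligible error, for any Lipschitz convex loss (Proposition III.1).

- **A Smaller Regret Bound.** TP-MC-Opt has expected regret $O(D\,\mathbb E[K_d(e_{1:T})])$ against adaptive environments, without oracle tuning or logarithmic factors. It also has a high-probability guarantee (Theorem IV.1).

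- **Optimality for Every Profile.** We prove a matching lower bound for each profile (Theorem IV.2). This closes the $\sqrt d$ gap of [1] and identifies when the dimension must be paid for.

- **Optimal Dynamic Regret.** The same algorithm is optimal for all path lengths at once, including against comparators chosen in hindsight (Theorems V.1 and V.2).

### B. Related Works

**Two-Point Feedback.** Duchi et al. [3] proved the $\sqrt{dT}$ lower bound using Assouad's method and Gaussian linear losses. Up to rescaling and boundedness of the gradients, this is the flat-profile case of Theorem IV.2(a), and our proof builds on their method. Perturbation at two scales for nonsmooth functions also comes from [3]. Shamir [4] obtained the optimal worst-case rate for nonsmooth losses.

**Prediction Adaptivity.** The closest work is [1], whose bounds are the best we know for arbitrary predictions. We keep its error measure and its centering of the estimator at $m_t$. Chiang et al. [7] and Yu et al. [8] use a particular predictor to bound regret by the gradient variation of smooth losses, which is a different quantity.

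**Clipping.** Clipping is an established tool for zeroth-order optimization under heavy-tailed noise [9], and El Bakkali et al. [10] clip scalar directional derivatives, as we do. Our threshold rule is related to the top-$k$ filter of van Erven et al. [11]. The functional (1) is classical and governs the tails of Rademacher sums [12].

**Dynamic Regret.** Aggregating a grid of step sizes and proving lower bounds block by block follow Zhang et al. [13]. Worst-case two-point bounds appear in [14], [15]. Aggarwal [16] obtains parameter-free dynamic regret from heavy-tailed first-order feedback. Our aggregation combines multi-scale exponential weights [17], [18] with the Prod update [19] and a Gaussian sign identity familiar from one-bit sensing [20]. The auxiliary sequence that handles hindsight comparators is due to Nemirovski et al. [21].

## II. Problem Setup and Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is the unit ball, and $\Pi_{\mathcal X}$ is projection onto $\mathcal X$. The letters $c,C$ denote positive universal constants that may change between occurrences. For $\nu>0$, let $[s]_\nu$ be the projection of $s\in\mathbb R$ onto $[-\nu,\nu]$, and put
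$$Q_\nu(s)=\frac{[s]_\nu^2}{\nu}=\min\Big\{\nu,\frac{s^2}{\nu}\Big\},\qquad H_\nu(s)=\min\Big\{|s|,\frac{s^2}{\nu}\Big\}.$$

**Assumption II.1.** The set $\mathcal X$ is compact and convex, has diameter $D$, and contains $r\mathcal B$ for some $r>0$. Each $f_t$ is convex and $L$-Lipschitz on $\mathcal X$, and $\|m_t\|\le L$.

**Protocol.** In round $t=1,2,\dots$, the loss $f_t$ and prediction $m_t$ are fixed first, and both may depend on all earlier rounds. The learner sees $m_t$ and uses fresh randomness to choose $x_t,x_t'\in\mathcal X$ simultaneously. It observes $f_t(x_t)$ and $f_t(x'_t)$, and pays $f_t(x_t)$. Write
$$g_t=\nabla f_t(x_t),\qquad a_t=g_t-m_t,\qquad e_t=\|a_t\|.$$
Our algorithm draws $x_t$ from a density, so $g_t$ exists almost surely.

**Regret.** For $u_{1:T}\in\mathcal X^T$, define
$$\mathfrak R_T^{\rm dyn}(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
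The static regret $\mathfrak R_T$ is the maximum of $\mathfrak R_T^{\rm dyn}(u)$ over constant sequences.

**The functional $K_k$.** By (1), $K_k$ is a seminorm that is nondecreasing in $k$ and in each $|e_t|$. For $A\ge1$,
$$K_1(e)=\|e\|_2,\qquad K_{Ak}(e)\le\sqrt A\,K_k(e),\qquad K_k(e)\le\min\{\|e\|_1,\sqrt k\,\|e\|_2\}. \tag{2}$$
Moreover, $K_k(e)=\sqrt k\|e\|_2$ exactly when $k\max_te_t^2\le\|e\|_2^2$.

## III. Observing the Residual without Smoothness

An example in [1] shows that, at a fixed point, a secant slope of a Lipschitz convex function can differ from the derivative by $\Theta(L)$, however short the secant. The next proposition shows that such points are rare.

**Proposition III.1.** *Let $f$ be convex and $L$-Lipschitz on $y+2\delta\mathcal B$, and let $x$ be uniform on $y+\delta\mathcal B$. For fixed $z\in\mathbb R^d$ and $\gamma>0$ with $\gamma\|z\|\le\delta$,*
$$\mathbb E\left|\frac{f(x+\gamma z)-f(x)}{\gamma}-\langle\nabla f(x),z\rangle\right|\le\frac{2dL\gamma\|z\|^2}{\delta}.$$

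We will draw the played point and a Gaussian direction $z_t$ independently, with $\gamma\ll\delta$. Subtracting $\langle m_t,z_t\rangle$ from the observed slope then gives an accurate measurement of $\langle a_t,z_t\rangle$.

## IV. Two-Point Feedback: Adapting to the Error Profile

### A. The TP-MC-Opt Algorithm

Algorithm 1 is **T**wo-**P**oint **M**ulti-scale **C**lipped **Opt**imistic Gradient Descent. To motivate it, suppose the measured residual is clipped at level $\nu$ and the step size is $D/(d\nu)$. Both the variance and the clipping bias then cost $O(DH_\nu(e_t))$ per round, with no factor of $d$. The static regret is of order
$$D\Big(d\nu+\sum_tH_\nu(e_t)\Big),$$
and the infimum over $\nu$ is of order $DK_d(e)$.

The algorithm must find a good level online. Step 1 maintains a top level that few past measurements exceed. Experts run at that level and at geometrically smaller ones, which serve moving comparators. Each expert is weighted at its own scale, so the aggregation cost is a geometric series.

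---

**Algorithm 1: TP-MC-Opt**

**Input:** $\mathcal X,r,D,L$, a precision $\varepsilon>0$, and $\rho\in(0,1/3]$.

**Initialize:** $k_0=d+\ln(1/\rho)$, $\kappa=5k_0$, $\lambda_0=\varepsilon/\kappa$, and $\Lambda=\{2^n\lambda_0:n=0,1,\dots\}$.

For $t=1,2,\dots$:

1. **Threshold.** Set $\tau_t=\min\{\nu\in\Lambda:\sum_{i<t}Q_\nu(\tilde s_i)\le\kappa\nu\}$. If $t=1$ or $\tau_t\ne\tau_{t-1}$, reset $y'_{t,j}=0$ and $G_{t,j}=0$ for all $j\ge0$.

2. **Experts.** Let $J_t=\lceil2\log_2t\rceil$. Receive $m_t$ and set, for $j\ge0$,
$$\tau_{t,j}=2^{-\min\{j,J_t\}}\tau_t,\qquad \eta_{t,j}=\frac{D}{d\tau_{t,j}},\qquad y_{t,j}=\Pi_{\mathcal X}(y'_{t,j}-\eta_{t,j}m_t).$$

3. **Aggregation.** Set $y_t=\sum_{j=0}^{J_t}p_{t,j}y_{t,j}$, where
$$p_{t,j}=\exp\Big(\frac{G_{t,j}-\langle m_t,y_{t,j}\rangle-\mu_t}{D\tau_{t,j}}\Big)$$
and $\mu_t$ is the unique number for which $\sum_{j=0}^{J_t}p_{t,j}=1$.

4. **Queries.** Draw $v_t\sim\mathrm{Unif}(\mathcal B)$ and $z_t\sim\mathcal N(0,I_d)$ independently. Put
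$$\alpha_t=\min\Big\{1,\frac{\rho\lambda_0}{16Lt^2}\Big\},\qquad\delta_t=\frac{\alpha_tr}{2},\qquad\gamma_t=\frac{\alpha_t\delta_t}{2d(1+\|z_t\|^2)^2}.$$
Play $x_t=(1-\alpha_t)y_t+\delta_tv_t$ and also query $x_t'=x_t+\gamma_tz_t$. Compute
$$\tilde s_t=\frac{f_t(x_t')-f_t(x_t)}{\gamma_t}-\langle m_t,z_t\rangle,\qquad\tilde s_{t,j}=[\tilde s_t]_{\tau_{t,j}}.$$

5. **Expert updates.** With $\hat a_{t,j}=\tilde s_{t,j}z_t$, set $y'_{t+1,j}=\Pi_{\mathcal X}\big(y'_{t,j}-\eta_{t,j}(m_t+\hat a_{t,j})\big)$.

6. **Weight updates.** Let $\phi_t(y)=\sqrt{\pi/2}\,\|y\|\operatorname{sign}\langle z_t,y\rangle$ and $h_{t,j}=2D|\tilde s_{t,j}|-\tilde s_{t,j}\phi_t(y_{t,j})\ge0$. Set
$$G_{t+1,j}=G_{t,j}-\langle m_t,y_{t,j}\rangle+D\tau_{t,j}\ln\Big(1+\frac{h_{t,j}}{D\tau_{t,j}}\Big).$$

---

Both queries lie in $(1-\alpha_t)y_t+\alpha_tr\mathcal B\subseteq\mathcal X$. All experts with $j\ge J_t$ coincide through the end of round $t$, so only $O(\log t)$ experts need to be stored.

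**Theorem IV.1.** *Under Assumption II.1, TP-MC-Opt has the following guarantees, where $k_0=d+\ln(1/\rho)$.*

*(a) For every $T$,*
$$\mathbb E[\mathfrak R_T]\le CD\big(\mathbb E[K_{k_0}(e_{1:T})]+\varepsilon\big).$$

*(b) Fix any $B\ge\varepsilon$, which the algorithm need not know. With probability at least $1-\rho$, we have $\mathfrak R_T\le CDB$ for every $T$ such that $K_{k_0}(e_{1:T})\le B$.*

Take $\rho=1/3$. By (2), $K_{k_0}$ may then be replaced by $K_d$, and
$$\mathbb E[K_d(e_{1:T})]\le\sqrt{\min\{d,T\}}\;\mathbb E\big[\sqrt{S_T}\big]\le\sqrt{d\bar S_T}.$$
Thus part (a) gives the rate of the main theorem of [1], without smoothness or oracle tuning.

The bound is smaller when a few rounds carry much of the error. Suppose the predictor fails arbitrarily in $n$ rounds and has error at most $\sigma$ in the others. Part (a) gives
$$O\big(D(nL+\sigma\sqrt{dT}+\varepsilon)\big),$$
so the failures carry no dimension factor. The bound of [1] charges up to $DL\sqrt{dn}$ for them.

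### B. Lower Bound in Terms of the Error Profile

In the lower bounds, $\mathcal X=(D/2)\mathcal B$. Given $\bar e\in[0,L]^T$, an *$\bar e$-instance* is a random sequence of linear losses $f_t(x)=\langle a_t,x\rangle$, drawn before play, with $\|a_t\|\le\bar e_t$ and $m_t=0$. The learner is arbitrary. It may know the distribution of the instance and may form further predictions from its observations.

**Theorem IV.2.** *There are universal constants $c,\rho_0>0$ such that the following hold for all $d$, $T$ and $\bar e\in[0,L]^T$.*

*(a) On some $\bar e$-instance, every learner has $\mathbb E[\mathfrak R_T]\ge cDK_d(\bar e)$.*

*(b) If $d\ge3$ and $0<\rho\le\rho_0$, then on some $\bar e$-instance every learner has $\mathfrak R_T\ge cDK_{d+\ln(1/\rho)}(\bar e)$ with probability greater than $\rho$.*

Letting $\varepsilon\to0$ in Theorem IV.1, and noting that the flat profile $\bar e_t=\sqrt{S/T}$ has $K_k(\bar e)=\sqrt{\min\{k,T\}S}$, gives the following.

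**Corollary IV.3 (The $\sqrt d$ gap).** *On the ball, the minimax expected regret under the constraints $e_t\le\bar e_t$ is $\Theta(DK_d(\bar e))$. Under the single constraint $\bar S_T\le S$, where $S\in[0,L^2T]$, it is $\Theta(D\sqrt{\min\{d,T\}S})$.*

In particular, the full factor $\sqrt d$ is necessary whenever no round carries more than a $1/d$ share of $\sum_t\bar e_t^2$.

## V. Dynamic Regret for TP-MC-Opt

Moving comparators require no change to the algorithm. They only enlarge the index of the functional. Define
$$k(u)=d\big(1+P_T(u)/D\big)+\ln(1/\rho).$$

**Theorem V.1.** *Under Assumption II.1, TP-MC-Opt has the following guarantees.*

*(a) For every $T$ and every comparator sequence, possibly depending on the entire run,*
$$\mathbb E[\mathfrak R^{\rm dyn}_T(u)]\le CD\big(\mathbb E[K_{k(u)}(e_{1:T})]+\varepsilon\big).$$

*(b) Fix $B\ge\varepsilon$. With probability at least $1-\rho$, for all $T$ with $K_{k_0}(e_{1:T})\le B$ and all $u\in\mathcal X^T$,*
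$$\mathfrak R^{\rm dyn}_T(u)\le CD\big(K_{k(u)}(e_{1:T})+B\big).$$

For a fixed comparator sequence and $\rho=1/3$, part (a) is at most $O(\sqrt{d\bar S_T(D^2+DP_T)}+D\varepsilon)$. This already removes the logarithms and the smoothness assumption from the dynamic bound of [1].

The budget $B$ can be eliminated by a union bound. Fix $T$ and let $N=1+\lceil\log_2(1+2LT/\varepsilon)\rceil$. Since $K_{k_0}(e_{1:T})\le2LT$, we may apply part (b) with $B=2^n\varepsilon$ for $0\le n<N$. With probability at least $1-N\rho$, this gives
$$\mathfrak R^{\rm dyn}_T(u)\le CD\big(K_{k(u)}(e_{1:T})+\varepsilon\big)\qquad\text{for all }u\in\mathcal X^T. \tag{3}$$

**Theorem V.2.** *There are universal constants $c,\rho_0>0$ with the following property. Let $\mathcal X=(D/2)\mathcal B$, $\bar e\in[0,L]^T$, $P\ge0$ and $k=d(1+P/D)$. Each statement below holds for some $\bar e$-instance and some comparator sequence $u$, drawn with it, such that $P_T(u)\le P$.*

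*(a) Every learner has $\mathbb E[\mathfrak R_T^{\rm dyn}(u)]\ge DK_k(\bar e)/151$.*

*(b) Given $d\ge3$ and $0<\rho\le\rho_0$, every learner has $\mathfrak R_T^{\rm dyn}(u)\ge cDK_{k+\ln(1/\rho)}(\bar e)$ with probability greater than $\rho$.*

Under the constraints $e_t\le\bar e_t$ and $P_T\le P$, the minimax expected regret on the ball is therefore $\Theta(DK_k(\bar e))$. For $d\ge3$ and small $\rho$, the minimax $(1-\rho)$-quantile is $\Theta(DK_{k+\ln(1/\rho)}(\bar e))$. Theorems IV.1 and IV.2 are the cases of zero path length.

## VI. Conclusion and Future Work

The functional $K_k$ of the error profile determines the regret of two-point BCO with gradient predictions. Dimension, path length and confidence enter only through $k$, and smoothness plays no role.

Several questions remain. Like [1], we assume exact function values, and our closely spaced queries would be sensitive to evaluation noise. Our lower bounds concern the ball, while thinner domains can admit smaller regret. Finally, obtaining (3) at a prescribed confidence adds $\ln N$ to the index, and we have not determined whether this term is necessary.

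## Appendix A. Omitted Details of Section III

**Proof of Proposition III.1.** Almost surely, $f$ is differentiable at both $x$ and $x+\gamma z$. Convexity gives
$$0\le\frac{f(x+\gamma z)-f(x)}\gamma-\langle\nabla f(x),z\rangle\le\langle\nabla f(x+\gamma z),z\rangle-\langle\nabla f(x),z\rangle.$$
The points $x$ and $x+\gamma z$ are uniform on two balls of radius $\delta$ whose intersection contains a ball of radius $\delta-\gamma\|z\|$. Their total variation distance is thus at most
$$1-(1-\gamma\|z\|/\delta)^d\le d\gamma\|z\|/\delta.$$
Since $|\langle\nabla f,z\rangle|\le L\|z\|$, the right side of the first display has expectation at most $2L\|z\|\cdot d\gamma\|z\|/\delta$. ∎

## Appendix B. Omitted Details of the Upper Bounds

We assume $D=1$. Indeed, replacing $\mathcal X$ by $\mathcal X/D$ and $f_t$ by $f_t(D\,\cdot)/D$ preserves the errors and divides the iterates and the regret by $D$.

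Let $\mathcal F_t$ be generated by all rounds before $t$, together with $f_t,m_t,v_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then $a_t$ is $\mathcal F_t$-measurable and $z_t$ is independent of $\mathcal F_t$. Define
$$s_t=\langle a_t,z_t\rangle,\qquad\Xi=\sum_{t\ge1}\Big((1+\|z_t\|^2)|\tilde s_t-s_t|+L\alpha_t\Big).$$
Applying Proposition III.1 conditionally on the past and on $f_t,m_t,z_t$ gives
$$\mathbb E[\Xi]\le2L\sum_t\alpha_t\le\rho\lambda_0/4. \tag{4}$$

The threshold $\tau_t$ is nondecreasing. We call $\{t:\tau_t=\lambda\}$ *epoch $\lambda$*. Its first round $t_\lambda$ is a stopping time, with $t_\lambda=\infty$ if the epoch is empty.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

### A. Useful Lemmas

The functions $Q_\nu$ and $H_\nu$ are $2$-Lipschitz and satisfy $Q_\nu\le H_\nu$. Both $H_\nu$ and $Q_\nu/\nu$ are nonincreasing in $\nu$.

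**Lemma B.1 (Scale decomposition).** *For $x\in\mathbb R$, $w\in\mathbb R^T$ and $k\ge0$,*
$$H_\nu(x)\le\sum_{i\ge0}Q_{2^i\nu}(x)\le3H_\nu(x), \tag{5}$$
$$K_k(w)\le\inf_{\nu>0}\Big\{k\nu+\sum_tH_\nu(w_t)\Big\}\le2K_k(w). \tag{6}$$

*Proof.* If $|x|\le\nu$, the sum in (5) is $2x^2/\nu$. Otherwise, let $\nu'\in[|x|,2|x|)$ have the form $2^i\nu$. The sum is then $\nu'-\nu+2x^2/\nu'$, which lies in $[|x|,3|x|]$.

For $k=0$, all terms in (6) vanish. For $k>0$, Lagrange duality in (1) gives
$$K_k(w)=\inf_{\nu>0}\Big\{\frac{k\nu}2+\sum_t\max_{\theta\in[0,1]}\Big(\theta|w_t|-\frac{\nu\theta^2}2\Big)\Big\}.$$
Each inner maximum lies between $H_\nu(w_t)/2$ and $H_\nu(w_t)$. ∎

**Lemma B.2 (Threshold rule).** *For any real sequence $w$, let $\tau^w_t=\min\{\nu\in\Lambda:\sum_{i<t}Q_\nu(w_i)\le\kappa\nu\}$. For all $T$ and $\nu\in\Lambda$,*
$$\sum_{t\le T:\,\tau_t^w\le\nu}Q_\nu(w_t)\le(\kappa+1)\nu, \tag{7}$$
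$$\kappa\tau^w_T+\sum_{t\le T}H_{\tau^w_t}(w_t)\le\varepsilon+10K_\kappa(w_{1:T}). \tag{8}$$

*Proof.* The rounds in (7) form an initial segment. The last contributes at most $\nu$, and the rule bounds the sum of the others by $\kappa\nu$.

If $\tau_T^w=\lambda_0$, then $\kappa\tau_T^w=\varepsilon$. Otherwise, $\nu=\tau_T^w/2$ satisfies $M:=\sum_{t\le T}Q_\nu(w_t)/\nu>\kappa$. Choosing $\theta_t=\sqrt{\kappa/M}\min\{1,|w_t|/\nu\}$ in (1) gives $K_\kappa\ge\nu\sqrt{\kappa M}\ge\kappa\nu$. In both cases, $\kappa\tau_T^w\le\varepsilon+2K_\kappa$.

Next fix $\omega>0$. Use (7) for the levels $\nu<\omega$ and (5) for the rest:
$$\sum_{t\le T}H_{\tau_t^w}(w_t)\le\sum_{\nu\in\Lambda}\ \sum_{t\le T:\,\tau^w_t\le\nu}Q_\nu(w_t)\le2(\kappa+1)\omega+3\sum_{t\le T}H_\omega(w_t).$$
By (6), the infimum over $\omega$ is at most $8K_\kappa$. ∎

**Lemma B.3 (Clipped measurements).** *Let $\nu>0$ and $y\in\mathcal B$ be $\mathcal F_t$-measurable, and put $\bar a=\mathbb E_t[[s_t]_\nu z_t]$. Then:*

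1. $\|a_t-\bar a\|\le H_\nu(e_t)$ *and* $\|\bar a\|\le\min\{e_t,\nu\}$.
2. $\big|\mathbb E_t[[s_t]_\nu\phi_t(y)]-\langle a_t,y\rangle\big|\le H_\nu(e_t)$.
3. $F(e_t)/4\le\mathbb E_tF(s_t)\le F(e_t)$ *for* $F\in\{Q_\nu,H_\nu\}$.
4. $\mathbb E_t[Q_\nu(s_t)\|z_t\|^2]\le3d\,Q_\nu(e_t)$.

*Proof.* Assume $e_t>0$ and write $s_t=e_t\xi$, with $\xi$ standard normal.

Gaussian integration by parts gives $\bar a=\mathbb P(|\xi|\le\nu/e_t)\,a_t$. Item 1 follows from $\mathbb P(|\xi|>x)\le1/x$ and $\mathbb P(|\xi|\le x)\le x$.

Decomposing $a_t$ along $y$ and its orthogonal complement gives $\mathbb E_t[s_t\phi_t(y)]=\langle a_t,y\rangle$. Clipping changes this by at most
$$\sqrt{\pi/2}\;\mathbb E_t(|s_t|-\nu)_+\le\sqrt{\pi/2}\,\min\{\mathbb E_t|s_t|,\ e_t^2/(4\nu)\}\le H_\nu(e_t).$$

The lower bound in item 3 uses $\mathbb P(|\xi|\ge1)\ge1/4$. For the remaining bounds, move the expectation inside the minimum and use $\mathbb E_t[\xi^2\|z_t\|^2]=d+2$. ∎

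Call a random variable $Z\ge0$ *$\lambda$-light* if $\mathbb E[\exp(Z)\mid\mathcal F_{t_\lambda}]\le2$ on $\{t_\lambda<\infty\}$. By Jensen's inequality, countable convex combinations of $\lambda$-light variables are $\lambda$-light.

**Lemma B.4 (Concentration at one scale).** *Fix $\lambda\in\Lambda$ and $\nu>0$. Let $\chi_t\in\{0,1\}$ and $q_t\in\mathcal B$ be $\mathcal F_t$-measurable, with $\chi_t=0$ outside epoch $\lambda$. Let $X_t$ be $\mathcal F_{t+1}$-measurable, with*
$$|X_t|\le\chi_t\,|[s_t]_\nu|\,V_t,\qquad V_t=10+|\langle z_t,q_t\rangle|+3\|z_t\|^2/d.$$
*Then there is a $\lambda$-light $Z$ such that, for all $T$,*
$$\sum_{t\le T}(X_t-\mathbb E_tX_t)\le C\sum_{t\le T}\chi_tQ_\nu(e_t)+C\nu Z.$$

*Proof.* Write $s_t=e_t\xi$ as before. Then
$$|X_t|/\nu\le V_t,\qquad X_t^2/\nu\le\chi_tQ_\nu(e_t)(1+\xi^2)V_t^2.$$
Since $\mathbb E\exp(\|z_t\|^2/(4d))\le\sqrt2$, we have $\mathbb E_t\exp(cV_t)\le C$. By Cauchy–Schwarz, some universal $c_1>0$ satisfies $\mathbb E_t[(1+\xi^2)V_t^2\exp(c_1V_t)]\le C$.

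The inequality $\exp(x)\le1+x+x^2\exp(|x|)$ now shows that
$$M_T=\exp\Big(\frac1\nu\sum_{t\le T}\big[c_1(X_t-\mathbb E_tX_t)-C\chi_tQ_\nu(e_t)\big]\Big)$$
is a supermartingale. It equals $1$ for $T<t_\lambda$. Ville's inequality gives $\mathbb E[\sup_T\sqrt{M_T}\mid\mathcal F_{t_\lambda}]\le2$. Take $Z=\frac12\ln\sup_{T\ge0}M_T$. ∎

The next lemma is the standard optimistic gradient inequality [1], [6], with varying step sizes.

**Lemma B.5 (Expert regret).** *On an interval of rounds starting at $t_0$, let $\eta_t$ be nondecreasing and $y'_{t_0}\in\mathcal X$. Let $y_t=\Pi_{\mathcal X}(y_t'-\eta_tm_t)$ and $y'_{t+1}=\Pi_{\mathcal X}(y'_t-\eta_t(m_t+b_t))$, for arbitrary vectors $m_t,b_t$. For all $u_t\in\mathcal X$,*
$$\sum_t\langle m_t+b_t,y_t-u_t\rangle\le\frac1{2\eta_{t_0}}+\sum_{t>t_0}\frac{\|u_t-u_{t-1}\|}{\eta_t}+\sum_t\eta_t\|b_t\|^2.$$

*Proof.* The optimality conditions of the two projections imply
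$$2\eta_t\langle m_t,y_t-y'_{t+1}\rangle\le\|y'_{t+1}-y'_t\|^2,$$
$$2\eta_t\langle m_t+b_t,y'_{t+1}-u_t\rangle\le\|u_t-y'_t\|^2-\|u_t-y'_{t+1}\|^2-\|y'_{t+1}-y'_t\|^2.$$
Nonexpansiveness gives $\langle b_t,y_t-y'_{t+1}\rangle\le\eta_t\|b_t\|^2$. Hence
$$\langle m_t+b_t,y_t-u_t\rangle\le\frac{\|u_t-y'_t\|^2-\|u_t-y'_{t+1}\|^2}{2\eta_t}+\eta_t\|b_t\|^2.$$
Sum over $t$, using $1/\eta_{t-1}\ge1/\eta_t$ and $\|u_t-y'_t\|^2-\|u_{t-1}-y'_t\|^2\le2\|u_t-u_{t-1}\|$. ∎

**Lemma B.6 (Aggregation regret).** *For every initial segment $I$ of epoch $\lambda$ and every $j\ge0$,*
$$\sum_{t\in I}\langle m_t,y_t-y_{t,j}\rangle\le2\lambda+\sum_{t\in I}\Big(\sum_{i\le J_t}p_{t,i}h_{t,i}-h_{t,j}+\frac{h_{t,j}^2}{2\tau_{t,j}}\Big).$$

*Proof.* Put $\nu_i=2^{-i}\lambda$ and define
$$\Phi_J(G)=\min_{\mu\in\mathbb R}\Big\{\mu+\sum_{i=0}^J\nu_i\exp\frac{G_i-\mu}{\nu_i}\Big\}.$$
At the minimizer $\mu^*$, the exponentials sum to $1$. Hence $G_i\le\mu^*\le\Phi_J(G)$ for $i\le J$.

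Fix a round $t$, with sums running over $i\le J_t$. For any $\mu$, the inequality $\exp(x)\ge1+x$ gives
$$\nu_i\exp\frac{G_{t,i}-\mu}{\nu_i}\ge p_{t,i}\big(\nu_i+\mu_t-\mu+\langle m_t,y_{t,i}\rangle\big).$$
Therefore $\Phi_{J_t}(G_t)\ge\mu_t+\sum_ip_{t,i}\nu_i+\langle m_t,y_t\rangle$. Taking $\mu=\mu_t$ after the update gives
$$\Phi_{J_t}(G_{t+1})\le\mu_t+\sum_ip_{t,i}(\nu_i+h_{t,i})\le\Phi_{J_t}(G_t)-\langle m_t,y_t\rangle+\sum_ip_{t,i}h_{t,i}.$$

When an index $i>J_t$ enters the sum in round $t+1$, it has $G_{t+1,i}=G_{t+1,J_t}$. Evaluating at the previous minimizer shows that it raises the potential by at most $\nu_i$. Initially, $\Phi_J(0)\le\sum_{i\le J}\nu_i$. These costs total at most $2\lambda$.

With $t_1=\max I$, it follows that for every $j\ge0$,
$$G_{t_1+1,j}\le2\lambda+\sum_{t\in I}\Big(-\langle m_t,y_t\rangle+\sum_ip_{t,i}h_{t,i}\Big).$$
Expand the left side using Step 6, and apply $\ln(1+x)\ge x-x^2/2$ for $x\ge0$. ∎

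**Lemma B.7 (Epoch regret).** *For each $\lambda\in\Lambda$, there is a $\lambda$-light $Z_\lambda$ with the following property. Almost surely, for all initial segments $I$ of epoch $\lambda$, all $j\ge0$, and all comparators, with path length $P_I$ inside $I$,*
$$\sum_{t\in I}\langle g_t,y_t-u_t\rangle\le C\Big(d\lambda+d2^{-j}\lambda P_I+\lambda Z_\lambda+\sum_{t\in I}\big[H_{\tau_{t,j}}(e_t)+(1+\|z_t\|^2)|\tilde s_t-s_t|\big]\Big).$$

*Proof.* Write $\nu_i=2^{-i}\lambda$ and $j_t=\min\{j,J_t\}$. In round $t$, expert $j$ coincides with expert $j_t$.

*Step 1: the expert.* Let $\bar a_{t,j}=\mathbb E_t[[s_t]_{\tau_{t,j}}z_t]$. For the analysis only, define
$$w_{t_\lambda,j}=0,\qquad w_{t+1,j}=\Pi_{\mathcal X}\big(w_{t,j}-\eta_{t,j}(\bar a_{t,j}-\hat a_{t,j})\big).$$
Then $w_{t,j}=w_{t,j_t}$ is $\mathcal F_t$-measurable, and
$$\begin{aligned}\langle g_t,y_{t,j}-u_t\rangle={}&\langle m_t+\hat a_{t,j},y_{t,j}-u_t\rangle+\langle\bar a_{t,j}-\hat a_{t,j},w_{t,j}-u_t\rangle\\&+\langle a_t-\bar a_{t,j},y_{t,j}-u_t\rangle+\langle\bar a_{t,j}-\hat a_{t,j},y_{t,j}-w_{t,j}\rangle.\end{aligned}$$
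Step sizes are nondecreasing within an epoch. Apply Lemma B.5 to the first term, and with zero predictions to the second. Since $\tau_{t,j}\le\nu_j+\lambda/t^2$, the first two terms in the bound of that lemma total at most $A:=2d\lambda+d\nu_jP_I$.

Using $\|\bar a-\hat a\|^2\le2\|\bar a\|^2+2\|\hat a\|^2$ and Lemma B.3(1), we obtain
$$\sum_{t\in I}\langle g_t,y_{t,j}-u_t\rangle\le2A+\sum_{t\in I}\Big[3H_{\tau_{t,j}}(e_t)+\frac{3\|z_t\|^2}dQ_{\tau_{t,j}}(\tilde s_t)+\langle\bar a_{t,j}-\hat a_{t,j},y_{t,j}-w_{t,j}\rangle\Big]. \tag{9}$$

*Step 2: the aggregation.* Since $|\phi_t|\le2$ on $\mathcal X$,
$$h_{t,i}\le2|\tilde s_{t,0}|-\tilde s_{t,0}\phi_t(y_{t,i}),\qquad\frac{h_{t,j}^2}{2\tau_{t,j}}\le8Q_{\tau_{t,j}}(\tilde s_t).$$
Also $2(|[s]_\nu|-|[s]_{\nu/2}|)\le Q_\nu(s)$, because $(2x-\nu)_+\le x^2/\nu$. Telescoping gives
$$2(|\tilde s_{t,0}|-|\tilde s_{t,j}|)\le\sum_{i\le j_t}Q_{\nu_i}(\tilde s_t).$$
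For $s\in\mathbb R$ and $i\le J_t$, define
$$\begin{aligned}Y_t(s)&=-[s]_\lambda\sum_{n\le J_t}p_{t,n}\phi_t(y_{t,n}),\\X_{t,i}(s)&=[s]_{\nu_i}\big(\phi_t(y_{t,i})-\langle z_t,y_{t,i}-w_{t,i}\rangle\big)+\big(8+3\|z_t\|^2/d\big)Q_{\nu_i}(s),\\W_t(s)&=Y_t(s)+X_{t,j_t}(s)+\sum_{i\le j_t}Q_{\nu_i}(s).\end{aligned}$$
Adding Lemma B.6 to (9), and using $g_t=m_t+a_t$, yields
$$\begin{aligned}\sum_{t\in I}\langle g_t,y_t-u_t\rangle\le2\lambda+2A+\sum_{t\in I}\big[&3H_{\tau_{t,j}}(e_t)+W_t(\tilde s_t)\\&+\langle a_t,y_t-y_{t,j}\rangle+\langle\bar a_{t,j},y_{t,j}-w_{t,j}\rangle\big].\end{aligned} \tag{10}$$

*Step 3: conditional means.* The function $\sum_{i\le j_t}Q_{\nu_i}$ is $4$-Lipschitz, since its derivative has magnitude at most $\sum_{\nu_i\ge|s|}2|s|/\nu_i\le4$. Thus $W_t$ is $C(1+\|z_t\|^2)$-Lipschitz. Replacing $\tilde s_t$ by $s_t$ in (10) therefore costs only the last term in the statement.

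By Lemma B.3(2)–(4) and (5),
$$\mathbb E_tW_t(s_t)+\langle a_t,y_t-y_{t,j}\rangle+\langle\bar a_{t,j},y_{t,j}-w_{t,j}\rangle\le22H_{\tau_{t,j}}(e_t).$$

*Step 4: deviations.* For each $i\ge0$, let $I_i=\{t:\tau_t=\lambda,\ J_t\ge i\}$. Apply Lemma B.4 at scale $\nu_i$ to $X_{t,i}(s_t)$ and to $Q_{\nu_i}(s_t)$, both set to zero outside $I_i$. Apply it also to $Y_t(s_t)$ on $I_0$, at scale $\lambda$. Call the resulting variables $Z_i^X$, $Z_i^Q$ and $Z^Y$. Then
$$Z_\lambda=\frac15\Big(Z^Y+\sum_{i\ge0}2^{-i}(Z^X_i+Z^Q_i)\Big)$$
is $\lambda$-light and does not depend on $I$, $j$ or $u$.

For $i\le j$, both $\{t\in I:j_t=i\}$ and $\{t\in I:j_t\ge i\}$ are initial segments of $I_i$, because $J_t$ is nondecreasing. Hence
$$\sum_{t\in I}\big(W_t(s_t)-\mathbb E_tW_t(s_t)\big)\le C\sum_{t\in I}\sum_{i\le j_t}Q_{\nu_i}(e_t)+C\lambda Z_\lambda.$$
By (5), the inner sum is at most $3H_{\tau_{t,j}}(e_t)$. Substituting Steps 3 and 4 into (10) finishes the proof. ∎

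**Lemma B.8 (Total threshold cost).** *Let*
$$\Gamma_T=\kappa\tau_T+\sum_{t\le T}H_{\tau_t}(e_t)+\sum_{\lambda:\,t_\lambda\le T}\lambda Z_\lambda+\Xi.$$

*(a) For every $T$, $\mathbb E[\Gamma_T]\le C(\mathbb E[K_{k_0}(e_{1:T})]+\varepsilon)$.*

*(b) Fix $B\ge\varepsilon$. With probability at least $1-\rho$, we have $\Gamma_T\le CB$ for all $T$ with $K_{k_0}(e_{1:T})\le B$.*

*Proof of (a).* Lightness gives $\mathbb E[Z_\lambda\mid\mathcal F_{t_\lambda}]\le1$, so the third term has expectation at most $2\mathbb E[\tau_T]$. Lemma B.3(3) gives
$$\mathbb E\sum_{t\le T}H_{\tau_t}(e_t)\le4\,\mathbb E\sum_{t\le T}H_{\tau_t}(\tilde s_t)+8\,\mathbb E[\Xi].$$
Apply (8) to $w=\tilde s$, and use $K_\kappa(\tilde s_{1:T})\le K_\kappa(s_{1:T})+\Xi$ together with (4). This gives $\mathbb E[\Gamma_T]\le C(\varepsilon+\mathbb E[K_\kappa(s_{1:T})])$.

The thresholds $\tau_t^e$ built from the true errors are nondecreasing and $\mathcal F_t$-measurable. Using (6), Lemma B.3(3) and (8) in turn,
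$$\begin{aligned}\mathbb E[K_\kappa(s_{1:T})]&\le\mathbb E\Big[\kappa\tau^e_T+\sum_{t\le T}H_{\tau^e_t}(s_t)\Big]\\&\le\mathbb E\Big[\kappa\tau^e_T+\sum_{t\le T}H_{\tau^e_t}(e_t)\Big]\le\varepsilon+10\,\mathbb E[K_\kappa(e_{1:T})].\end{aligned}$$
Finally, $K_\kappa\le\sqrt5K_{k_0}$.

*Proof of (b).* Put $\ell=\ln(1/\rho)$. Let $\lambda^*$ be the smallest element of $\Lambda$ that is at least $3B/k_0$, so that $\lambda^*<6B/k_0$. Consider the following four events, where $\nu=2^{-i}\lambda^*$ ranges over the elements of $\Lambda$ with $i\ge0$.

- (E1) $\Xi\le\lambda_0$.
- (E2) For all $n$, $\sum_{t\le n}Q_{\lambda^*}(s_t)\le2\sum_{t\le n}Q_{\lambda^*}(e_t)+(\ell+2)\lambda^*$.
- (E3) For all $\nu$ and $n$, $\sum_{t\le n}Q_\nu(e_t)\le8\sum_{t\le n}Q_\nu(s_t)+8(\ell+i+2)\nu$.
- (E4) For all $\nu$ with $t_\nu<\infty$, $Z_\nu\le\ell+i+3$.

Each fails with probability at most $\rho/4$. For (E1), this is Markov's inequality with (4). For (E4), use lightness and a union bound over $i$.

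For the other two, any $X\in[0,1]$ satisfies
$$\mathbb E_t\exp(X-2\mathbb E_tX)\le1,\qquad\mathbb E_t\exp(\tfrac12\mathbb E_tX-X)\le1.$$
Take $X=Q_\nu(s_t)/\nu$, and apply Ville's inequality and Lemma B.3(3). The failure probabilities are at most $\rho\exp(-2)$ and $\rho\sum_{i\ge0}\exp(-i-2)$, respectively.

Assume all four events hold and $K_{k_0}(e_{1:T})\le B$. By (6), some $\omega>0$ satisfies $k_0\omega+\sum_{t\le T}H_\omega(e_t)\le3B$. Then $\omega\le\lambda^*$, so
$$\sum_{t\le T}H_{\lambda^*}(e_t)\le3B\le k_0\lambda^*.$$
Since $k_0\ge2$, events (E1) and (E2) give
$$\sum_{t\le T}Q_{\lambda^*}(\tilde s_t)\le(2k_0+\ell+4)\lambda^*\le\kappa\lambda^*.$$
Therefore $\tau_T\le\lambda^*$. Together with (E1) and (E4), this bounds the first, third and fourth terms of $\Gamma_T$ by $CB$.

For the second term, use (5), followed by (E3), (E1) and (7):
$$\begin{aligned}\sum_{t\le T}H_{\tau_t}(e_t)&\le\sum_{\nu\in\Lambda,\ \nu<\lambda^*}\ \sum_{t\le T:\,\tau_t\le\nu}Q_\nu(e_t)+3\sum_{t\le T}H_{\lambda^*}(e_t)\\&\le8\sum_{i\ge1}(\kappa+\ell+i+5)2^{-i}\lambda^*+9B\le CB.\qquad∎\end{aligned}$$

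### B. Proof of Theorems IV.1 and V.1

Since $\|x_t-y_t\|\le\alpha_t$, convexity gives
$$f_t(x_t)-f_t(u_t)\le\langle g_t,y_t-u_t\rangle+L\alpha_t.$$
Fix $\omega>0$. In epoch $\lambda$, apply Lemma B.7 with the smallest $j\ge0$ such that $2^{-j}\lambda\le\omega$. Then $\tau_{t,j}\ge\min\{\lambda,\omega/2\}$, so $H_{\tau_{t,j}}\le H_{\tau_t}+2H_\omega$.

The levels of the epochs reached by time $T$ sum to at most $2\tau_T$. The path lengths within these epochs sum to at most $P_T(u)$. Hence
$$\mathfrak R_T^{\rm dyn}(u)\le C\Big(dP_T(u)\,\omega+\sum_{t\le T}H_\omega(e_t)+\Gamma_T\Big).$$
Almost surely, this holds for all $\omega$, $T$ and $u$ simultaneously. Minimizing over $\omega$ with (6) gives
$$\mathfrak R_T^{\rm dyn}(u)\le C\big(K_{dP_T(u)}(e_{1:T})+\Gamma_T\big).$$
Both $dP_T(u)$ and $k_0$ are at most $k(u)$, so Lemma B.8 yields both parts of Theorem V.1. Taking $u$ to be the best fixed point in hindsight yields Theorem IV.1. ∎

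## Appendix C. Omitted Details of the Lower Bounds

### A. Useful Lemmas

Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+1}$. For $\mu\in\mathbb R^{d+1}$, let $\mathcal D(\mu)$ be the law of the first $d$ coordinates of $W/\|W\|$, where $W\sim\mathcal N(\mu,I_{d+1})$. This law is supported on $\mathcal B$.

**Lemma C.1 (Mean).** *If $\|\mu\|^2\le2d$, the mean of $\mathcal D(\mu)$ is $b\,\mu_{1:d}$, where $b$ depends only on $d$ and $\|\mu\|$, and*
$$\frac1{\pi\sqrt d}\le b\le\frac1{\sqrt d}.$$

*Proof.* We may assume $\mu\ne0$. Orthogonal invariance gives $\mathbb E[W/\|W\|]=b(\|\mu\|)\mu$. Let $v\perp\mu$ be a unit vector. Differentiating the $v$-component of this identity in the direction $v$, through the Gaussian density, gives
$$b=\mathbb E\big[\langle v,W\rangle^2/\|W\|\big].$$
By Cauchy–Schwarz, $2/\pi=(\mathbb E|\langle v,W\rangle|)^2\le b\,\mathbb E\|W\|\le2b\sqrt d$.

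For the upper bound, $\|W\|^2-\langle v,W\rangle^2$ is a noncentral chi-square variable independent of $\langle v,W\rangle$. It stochastically dominates the central one. With $W_0\sim\mathcal N(0,I_{d+1})$, we get
$$b\le\mathbb E\big[\langle v,W_0\rangle^2/\|W_0\|\big]=\mathbb E\|W_0\|/(d+1)\le1/\sqrt d.\qquad∎$$

**Lemma C.2 (Information in a projection).** *Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbb R^d$. For $\zeta\sim\mathcal D(\mu)$, the law $\mathcal D_\Pi(\mu)$ of $\Pi\zeta$ depends on $\mu$ only through $\Pi\mu$ and $\|\mu\|$. If $\|\mu\|=\|\mu'\|=M$ and $\|\Pi\mu\|,\|\Pi\mu'\|\le M/\sqrt2$, then*
$$\mathrm{KL}\big(\mathcal D_\Pi(\mu)\,\|\,\mathcal D_\Pi(\mu')\big)\le\|\Pi(\mu-\mu')\|^2.$$

*Proof.* Orthogonal maps that fix the subspace pointwise preserve $\Pi W/\|W\|$. We may therefore replace $\mu$ by $(\Pi\mu,\sqrt{\|\mu\|^2-\|\Pi\mu\|^2})$, which proves the first claim. Replace $\mu'$ in the same way.

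The map $x\mapsto\sqrt{M^2-x^2}$ is $1$-Lipschitz on $[0,M/\sqrt2]$. Thus the new means have squared distance at most $2\|\Pi(\mu-\mu')\|^2$. The divergence between the two Gaussians is half their squared distance, and data processing gives the bound. ∎

### B. Proof of Theorems IV.2 and V.2

It suffices to prove Theorem V.2 for $\bar e\ne0$. Put $R=D/2$. Our instances do not depend on the learner, so we may condition on its random seed and treat it as deterministic.

Let $\Pi_t$ project onto the span of $x_t$ and $x_t'$, so that $\operatorname{tr}\Pi_t\le2$. The gradients will have the form $a_t=\bar e_t\zeta_t$. The *transcript* records the vectors $\Pi_t\zeta_t$, which determine the feedback.

**The instance.** Let $\theta$ attain $K_k(\bar e)$ in (1). Put $n=1+\lfloor P/D\rfloor$, so that $k\le2dn$. Assign round $t$ to the block numbered
$$\max\Big\{1,\Big\lceil\frac1{2d}\sum_{i\le t}\theta_i^2\Big\rceil\Big\}.$$
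This gives at most $n$ intervals, and each has $\sum\theta_t^2\le2d+1\le3d$.

For each block, draw an independent uniform $\sigma\in\{\pm1\}^d$. Given the signs, draw the $\zeta_t$ independently and set the comparator as follows:
$$\zeta_t\sim\mathcal D(\mu_t),\qquad\mu_t=\frac{\theta_t}7(\sigma,\sqrt d),\qquad u_t=-\frac{R\sigma}{\sqrt d}. \tag{11}$$
Then $\|a_t\|\le\bar e_t$ and $P_T(u)\le(n-1)D\le P$. Let $b_t$ be the coefficient that Lemma C.1 assigns to $\mu_t$. It is deterministic.

**Part (a).** Fix a block and condition on all earlier blocks. Let $\mathbb P_\sigma$ be the law of its transcript $\mathcal H$ given $\sigma$. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. The chain rule and Lemma C.2 give
$$\sum_{i=1}^d\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(i)}})\le\frac4{49}\sum_{t\text{ in block}}\theta_t^2\,\mathbb E_\sigma[\operatorname{tr}\Pi_t]\le\frac{24d}{49}\le\frac d2.$$
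By the Pinsker and Cauchy–Schwarz inequalities, $\sum_i\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})\le d/2$.

The quantity $\mathbb E|\mathbb E[\sigma_i\mid\mathcal H]|$ equals the total variation distance between the laws of $\mathcal H$ given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, this is at most the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})$ over $\sigma$. Since $|\mathbb E[\sigma_i\mid\mathcal H]|\le1$, we conclude that $\mathbb E\|\mathbb E[\sigma\mid\mathcal H]\|^2\le d/2$.

The point $x_t$ is determined by $\mathcal H$, so $\mathbb E\langle\sigma,x_t\rangle\ge-R\sqrt{d/2}$. Lemma C.1 now gives
$$\mathbb E\langle a_t,x_t-u_t\rangle=\frac{\bar e_t\theta_tb_t}7\big(\mathbb E\langle\sigma,x_t\rangle+R\sqrt d\big)\ge\frac{1-1/\sqrt2}{14\pi}D\bar e_t\theta_t\ge\frac{D\bar e_t\theta_t}{151}.$$
Summing over $t$ proves (a).

**From expectation to constant probability.** Write $X=\mathfrak R_T^{\rm dyn}(u)$ and $K=K_k(\bar e)$. The $t$-th term of $X$ has magnitude at most $D\bar e_t$. By Lemma C.1, its mean given the signs and the past has magnitude at most $D\bar e_t\theta_t$. Splitting $X$ into these means and a martingale gives
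$$\sqrt{\mathbb E[X^2]}\le DK+D\|\bar e\|_2\le2DK.$$
For the event $\mathcal E=\{X\ge DK/302\}$, it follows that
$$DK/302\le\mathbb E[X\mathbf 1_{\mathcal E}]\le2DK\sqrt{\mathbb P(\mathcal E)}.$$
Hence
$$\mathbb P(\mathcal E)\ge p_0:=604^{-2}. \tag{12}$$

**Part (b).** Let $\rho_0=\exp(-4/p_0)$ and $\ell=\ln(1/\rho)$. If $\ell\le k$, then $K_{k+\ell}\le\sqrt2K_k$, and (12) suffices because $\rho<p_0$.

Suppose $\ell>k$, and put $k'=p_0\ell/4\ge1$. Use (11) with a single block and with $\theta$ attaining $K_{k'}(\bar e)$. The comparator is now constant. Let $\mathbb P$ be the law of $(\sigma,\zeta_{1:T})$ in this instance.

For the analysis, define a second law $\mathbb Q$ by replacing $\mu_t$, round by round, with
$$\mu'_t=\frac{\theta_t}7\Big(\sigma-\Pi_t\sigma,\ \sqrt{d+\|\Pi_t\sigma\|^2}\Big).$$
We have $\Pi_t\mu'_t=0$ and $\|\mu'_t\|=\|\mu_t\|$. By Lemma C.2, the transcript is independent of $\sigma$ under $\mathbb Q$. Thus $\mathbb E_{\mathbb Q}\|\Pi_t\sigma\|^2=\mathbb E_{\mathbb Q}[\operatorname{tr}\Pi_t]\le2$.

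Since $\|\mu'_t-\mu_t\|^2\le2(\theta_t/7)^2\|\Pi_t\sigma\|^2$, the chain rule and data processing give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac12\sum_t\mathbb E_{\mathbb Q}\|\mu'_t-\mu_t\|^2\le k'.$$

Next, $\sigma-\Pi_t\sigma$ is orthogonal to $x_t$. For $d\ge3$, this yields
$$\mathbb E_{\mathbb Q}\langle a_t,x_t-u_t\rangle\ge\frac{\bar e_t\theta_tb_t}7\cdot\frac{R(d-2)}{\sqrt d}\ge\frac{D\bar e_t\theta_t}{42\pi}\ge\frac{D\bar e_t\theta_t}{151}.$$
The argument for (12) applies under $\mathbb Q$, since $\|\sigma-\Pi_t\sigma\|\le\sqrt d$ and $k'\ge1$. So the event $\mathcal E'=\{X\ge DK_{k'}(\bar e)/302\}$ satisfies $\mathbb Q(\mathcal E')\ge p_0$.

Data processing for the indicator of $\mathcal E'$ gives
$$k'\ge\mathrm{KL}(\mathbb Q\|\mathbb P)\ge p_0\ln\frac1{\mathbb P(\mathcal E')}-\ln2.$$
Therefore $\mathbb P(\mathcal E')\ge\exp(-2k'/p_0)=\sqrt\rho>\rho$. Finally, (2) gives $K_{k'}\ge\sqrt{p_0/8}\,K_{k+\ell}$, which proves (b). ∎
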